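\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PD}{(\mathcal P^{D})}
\newcommand{\PS}{(\mathcal P^{S})}
\newcommand{\gap}{\mathcal E}
\newcommand{\A}{\mathcal A}
\newcommand{\N}{\mathcal N}
\newcommand{\U}{\mathbb U}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sinc}{sinc}

\title{How Much Person-by-Person Optimality Survives Static Reduction?\\
Sharp Noise Conditions and Error Bounds for Strongly Convex Teams}
\author{Claude}
\date{Autonomous unpublished manuscript}

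\begin{document}
\maketitle

\begin{abstract}
A partially nested dynamic team can admit two static reductions: the policy-dependent reduction of Ho and Chu, and Witsenhausen's change of measure. Sanjari, Ba\c{s}ar and Y\"uksel showed that the first need not preserve person-by-person (pbp) optimality. We determine how much it preserves, in the worst case, in terms of the regularity of the second. We consider compact convex action sets, smooth strongly convex costs with bounded gradients, invertible measurement maps, and arbitrary deterministic Borel policies. Suppose that a change of size $s$ in the actions moves the conditional law of each measurement by at most $\rho(s)$ in squared Hellinger distance. Then pbp optimality is preserved in every such team, and implies global optimality, if and only if $\liminf_{s\downarrow0}\rho(s)/s=0$. For a fixed additive noise with a bounded unimodal density, the criterion is that the density has no jump. If $\rho(s)=(s/\sigma)^{2\beta}$ with $1/2<\beta\le1$ and $\sigma\le1$, and the precedence order has depth $d$, then the worst-case optimality gap of an $\eps$-pbp optimal policy is
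\[
\min\bigl\{1,\ \sigma^{-2(1+\theta+\dots+\theta^{d-1})}\,\eps^{\theta^{d}}\bigr\},\qquad \theta=2-1/\beta,
\]
up to factors independent of $\eps$ and $\sigma$. This also gives global convergence rates for greedy best-response iteration in the unreduced team.
\end{abstract}

\section{Introduction}

In a team, several decision makers (DMs) minimize one expected cost on the basis of different information. A policy is \emph{person-by-person} (pbp) optimal if no DM can lower the cost by acting alone. Variational methods and best-response computations aim at this property, and it is most useful when it implies global optimality. For static teams with smooth convex costs it does, under integrability conditions, by the theorems of Radner \cite{Radner} and of Krainak, Speyer and Marcus \cite{KSM}.

There are two classical ways to make a dynamic team static. When the information is partially nested and the measurement maps are invertible, each DM can remove the effect of earlier actions from its measurements. This is the reduction of Ho and Chu \cite{HC72,HC73}. It keeps the cost, and hence its convexity, but it depends on the policies in use. When the measurements have conditional densities, one can instead absorb these densities into the cost. This is Witsenhausen's reduction \cite{Wit88}. It does not depend on the policies, but it generally destroys convexity; see \cite{YS}.

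Sanjari, Ba\c{s}ar and Y\"uksel \cite{SBY} (see also \cite{SBY23}) compared the two. They showed that the second always preserves pbp optimality and that the first need not. The difficulty is that a deviation in the dynamic team changes the measurements of later DMs, whose frozen policies then react. The reaction can cost more than the deviation gains. Their positive result \cite[Theorem 4.2]{SBY} assumes a smooth convex cost and Condition (C), which requires each policy, composed with the measurement maps, to be affine in the preceding actions. This condition suits linear-quadratic-Gaussian (LQG) teams. With constraints or non-Gaussian variables, even the optimal policy can violate it.

The two reductions are treated separately in \cite{SBY}, although many teams admit both. We therefore ask:
\begin{quote}
\emph{Does the availability of Witsenhausen's reduction make the Ho--Chu reduction preserve pbp optimality? If a policy is pbp optimal only up to $\eps$, how far from pbp optimal can its Ho--Chu reduction be?}
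\end{quote}
The answers depend on the modulus of continuity $\rho$ of Witsenhausen's densities as functions of the actions, measured in squared Hellinger distance.

\medskip\noindent\textbf{Contributions.}
The results concern partially nested teams with invertible measurement maps, compact convex action sets, and smooth strongly convex costs (Assumption \ref{as:main}). Policies are deterministic and Borel, with no further regularity.
\begin{itemize}
\item[(i)] Pbp optimality is preserved in every team with modulus $\rho$ if and only if $\liminf_{s\downarrow0}\rho(s)/s=0$. In that case Radner's theorem holds in the dynamic team itself. Continuous densities bounded away from zero are not enough (Theorem \ref{th:threshold}).
\item[(ii)] For a fixed additive noise density whose square root has bounded variation, preservation holds for all teams if and only if the density has no jump. Thus it holds for triangular and Laplace noise, and it fails for uniform and exponential noise (Theorem \ref{th:additive}).
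\item[(iii)] For $\rho(s)=(s/\sigma)^{2\beta}$ with $1/2<\beta\le1$ and $\sigma\le1$, each level of the precedence order turns a small error $x$ into an error of order at most $\sigma^{-2}x^{2-1/\beta}$. We construct teams in which all these losses occur together, so the resulting bound is sharp in both $\eps$ and $\sigma$ at every depth (Theorem \ref{th:main}).
\item[(iv)] Under the same moduli, greedy best-response iteration in the dynamic team converges to the optimal cost from every initial policy, geometrically if $\beta=1$ (Corollary \ref{co:iteration}).
\end{itemize}

Besides \cite{SBY}, the closest results that we know are those of Furieri, Zheng and Kamgarpour \cite{FZK}; see also \cite{FK}. They prove uniqueness of the stationary point, and gradient dominance on sublevel sets, for quadratically invariant problems with linear dynamics, quadratic costs and linear policies. Gradient dominance is also known for classes of centralized Markov decision problems \cite{BR}. That noise can remove equilibria sustained by reactions to deviations is classical in dynamic games \cite[Chapter 6]{BO}; see also \cite{Bagwell}. The usual argument rests on deviations being undetectable, and Theorem \ref{th:threshold}(ii) shows that this alone does not suffice here. To our knowledge, neither the threshold in (i)--(ii) nor the error law in (iii) has appeared before.

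Several of our tools are borrowed. The upper bound is a quantitative envelope argument, in the spirit of \cite{MS}. Controlling the second moment of an excess loss through strong convexity is standard in statistical learning \cite{BJM}. The Hellinger behavior of densities with jumps and cusps is classical in estimation theory \cite{IH}. The chain in the lower bound resembles Nesterov's Chebyshev--Rosenbrock function \cite{Jarre}, and Example \ref{ex:unbounded} uses a device of Mirrlees \cite{Mirrlees}.

Section \ref{sec:model} describes the model. Sections \ref{sec:exact} and \ref{sec:approx} treat exact and approximate pbp optimality, and Section \ref{sec:conc} concludes. The longer proofs are in the Appendix.

\section{Partially Nested Teams and Their Two Static Reductions}\label{sec:model}

\subsection{The Policy-Dependent Reduction}

Let $\N=\{1,\dots,N\}$ carry a strict partial order $\prec$ such that $j\prec i$ implies $j<i$. Put ${\downarrow}i=\{j:j\prec i\}$. If $i\prec j$, we call $j$ a \emph{successor} of $i$. The \emph{depth} is the largest $d$ for which there is a chain $i_0\prec\dots\prec i_d$.

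The primitive random variables $\omega_0,\eta_1,\dots,\eta_N$ may be dependent. They and the measurements take values in standard Borel spaces. DM$^i$ chooses $u_i\in\U_i\subset\mathbb R^{n_i}$, and its own measurement is
\[
\hat y_i=g_i(\eta_i,u_{\downarrow i}),
\]
with $g_i$ Borel. The cost is a Borel function $c(\omega_0,u)$, where $u\in\U=\prod_i\U_i$. As in \cite{SBY}, we compare two problems.

\smallskip\noindent\textbf{Problem $\PD$.}
DM$^i$ observes $y_i^D=(\hat y_j)_{j\preceq i}$ and uses $u_i=\gamma_i(y_i^D)$. Here $\gamma_i$ belongs to the set $\Gamma_i$ of all Borel maps into $\U_i$. The objective is $J(\gamma)=E[c(\omega_0,u)]$, for $\gamma\in\Gamma=\prod_i\Gamma_i$.

\smallskip\noindent\textbf{Problem $\PS$.}
DM$^i$ observes $y_i^S=(\eta_j)_{j\preceq i}$. We identify its policy with the random action that it produces. Thus $u_i$ ranges over the set $\A_i$ of $\U_i$-valued random variables that are Borel functions of $y_i^S$. The objective is $J(u)=E[c(\omega_0,u)]$, for $u\in\A=\prod_i\A_i$.

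\begin{assumption}\label{as:main}
\begin{itemize}
\item[]
\item[(a)] Each map $g_i(\cdot,u_{\downarrow i})$ is injective.
\item[(b)] Each $\U_i$ is nonempty, compact and convex.
\item[(c)] For every fixed $u$, $c(\omega_0,u)$ is integrable. There are constants $0<m\le L$ and $G$ such that, for every $\omega_0$, the function $c(\omega_0,\cdot)$ is differentiable and $m$-strongly convex on $\U$, and its gradient is $L$-Lipschitz and bounded in norm by $G$ on $\U$.
\end{itemize}
\end{assumption}

Part (a) is the invertibility condition of \cite{HC73,SBY}. By (b) and (c), $\A$ is a closed bounded convex subset of $L^2$, on which $J$ is continuous and strongly convex. In particular, the minimum of $J$ over any group of components is attained.

\begin{lemma}[Ho--Chu]\label{le:HC}
Under Assumption \ref{as:main}(a), let $y_i^D$ be generated by any fixed $\gamma\in\Gamma$. Then $\A_i=\{b(y_i^D):b\in\Gamma_i\}$ for each $i$.
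\end{lemma}
\begin{proof}
By induction along the order, $y_i^D$ is a Borel function of $y_i^S$. This function is injective: $y_i^D$ determines $u_{\downarrow i}$ through $\gamma$, and then determines $\eta_j$ for all $j\preceq i$. By the Lusin--Souslin theorem it has a Borel left inverse.
\end{proof}

The \emph{reduction} of $\gamma\in\Gamma$ is the action profile $u\in\A$ that it generates. Choosing $\gamma_1,\dots,\gamma_N$ in turn, we see that every element of $\A$ arises in this way. The two problems therefore have the same optimal value $J^*$.

\subsection{The Policy-Independent Reduction and the Hellinger Modulus}

For probability measures $P$ and $P'$, let $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. A \emph{modulus} is a nondecreasing function $\rho:[0,\infty)\to[0,\infty)$ with $\rho(0)=0$.

\begin{definition}\label{de:modulus}
A team \emph{has modulus $\rho$} if there are stochastic kernels $T_i$ with the following two properties. Under every $\gamma\in\Gamma$, the conditional law of $\hat y_i$ given $(\omega_0,\hat y_{1:i-1})$ is $T_i(\cdot\mid\omega_0,\hat y_{1:i-1},u_{1:i-1})$. For all values of the arguments,
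\[
H^2\bigl(T_i(\cdot\mid\omega_0,y,u),\,T_i(\cdot\mid\omega_0,y,u')\bigr)\le\rho(|u-u'|).
\]
\end{definition}

Witsenhausen's reduction \cite[Assumption 2.1]{SBY} applies when each $T_i$ has a density $f_i$ with respect to a fixed probability measure $Q_i$. In that case $\sqrt\rho$ is a modulus of continuity of $u\mapsto\sqrt{f_i}\in L^2(Q_i)$. Our upper bounds use only the kernels.

For example, independent additive Gaussian noise of variance $\sigma^2$, with unit gain from the action, gives $\rho(s)=s^2/(4\sigma^2)$. Additive gamma noise of shape $k\in(1,2)$ gives a modulus of order $s^k$, and uniform noise gives one of order $s$.

\subsection{Regret and Optimality Gap}

Let $\gamma\in\Gamma$ have reduction $u$. For $W\subset\N$, the gain available to the group $W$ in $\PS$ is
\[
e(W)=J(u)-\min\{J(v):v\in\A,\ v_j=u_j\text{ for }j\notin W\}.
\]

\begin{definition}
The \emph{dynamic regret}, \emph{static regret} and \emph{optimality gap} of $\gamma$ are
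\[
R^D(\gamma)=\max_i\Bigl[J(\gamma)-\inf_{b\in\Gamma_i}J(b,\gamma_{-i})\Bigr],\qquad
R^S(\gamma)=\max_ie(\{i\}),\qquad
\gap(\gamma)=J(\gamma)-J^*.
\]
The policy is \emph{$\eps$-pbp optimal} for $\PD$ if $R^D(\gamma)\le\eps$, and \emph{pbp optimal} if $R^D(\gamma)=0$. Its reduction is pbp optimal for $\PS$ if $R^S(\gamma)=0$.
\end{definition}

The next lemma is a standard estimate for block coordinate descent.

\begin{lemma}\label{le:block}
Under Assumption \ref{as:main}, for disjoint $W,A\subset\N$,
\[
e(W\cup A)-e(W)\le\frac Lm\sum_{i\in A}\bigl[e(W\cup\{i\})-e(W)\bigr].
\]
\end{lemma}
\begin{proof}
Let $\bar u$ and $v$ attain the minima in $e(W)$ and $e(W\cup A)$. For $i\in A$, put $\delta_i=v_i-u_i$ and
\[
\pi_i=-E[\nabla_ic(\omega_0,\bar u)\cdot\delta_i]-\tfrac m2E|\delta_i|^2.
\]
Optimality of $\bar u$ gives $E[\nabla_Wc(\omega_0,\bar u)\cdot(v_W-\bar u_W)]\ge0$. Strong convexity then gives $J(\bar u)-J(v)\le\sum_{i\in A}\pi_i$. Since the gradient is $L$-Lipschitz, adding $(m/L)\delta_i$ to the $i$th component of $\bar u$ lowers $J$ by at least $(m/L)\pi_i$. The resulting profile is available to $W\cup\{i\}$, so $(m/L)\pi_i\le e(W\cup\{i\})-e(W)$.
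\end{proof}

Taking $W=\emptyset$ and $A=\N$ gives the last of the inequalities
\begin{equation}\label{eq:static}
R^D\le\gap,\qquad R^S\le\gap\le\frac{NL}{m}R^S;
\end{equation}
the others are immediate. Thus the static regret and the optimality gap are comparable, and both control the dynamic regret. It remains to decide when the dynamic regret controls them.

\section{PBP Optimal Policies: Sharp Conditions on the Noise}\label{sec:exact}

Our positive results follow from one inequality. It bounds what a DM can gain together with its successors in terms of what it can gain alone.

\begin{prop}\label{pr:key}
Consider a team that satisfies Assumption \ref{as:main} and has modulus $\rho$, and let $\gamma\in\Gamma$. Let $i\notin W$, where $W\subset\N$ contains all successors of $i$, and put $\Delta=e(W\cup\{i\})-e(W)$. There is a random vector $\delta$ with $|\delta|\le\operatorname{diam}\U_i$ and $E|\delta|^2\le2\Delta/m$ such that, for all $t\in[0,1]$,
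\begin{equation}\label{eq:key}
t\Delta\le R^D(\gamma)+2e(W)+\frac{16NG^2}{m}E\bigl[\rho(t|\delta|)\bigr]+\frac{16L^2}{m^2}t^2\Delta .
\end{equation}
\end{prop}
\begin{proof}
See Appendix \ref{ap:key}.
\end{proof}

The proof uses both reductions. The Ho--Chu reduction supplies a direction of descent for DM$^i$, provided that the DMs in $W$ readjust. Viewing the deviation as a change of measure bounds the price of not readjusting, without differentiating any policy.

For $0\le k\le d$, let $W_k$ be the set of DMs $i$ such that every chain with least element $i$ has at most $k+1$ members. Then $W_d=\N$, and for $k\ge1$ all successors of a member of $W_k$ lie in $W_{k-1}$. A member $i$ of $W_0$ affects no other action, so $e(\{i\})\le R^D(\gamma)$ by Lemma \ref{le:HC}. Lemma \ref{le:block} now gives
\begin{equation}\label{eq:base}
e(W_0)\le\frac{NL}{m}R^D(\gamma).
\end{equation}

\begin{theorem}\label{th:threshold}
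Let $\rho$ be a modulus.
\begin{itemize}
\item[(i)] Suppose that $\liminf_{s\downarrow0}\rho(s)/s=0$. In every team that satisfies Assumption \ref{as:main} and has modulus $\rho$, the following are equivalent for $\gamma\in\Gamma$: it is pbp optimal for $\PD$; its reduction is pbp optimal for $\PS$; it is globally optimal.
\item[(ii)] Suppose that $\liminf_{s\downarrow0}\rho(s)/s>0$. There is a two-DM team that satisfies Assumption \ref{as:main}, has modulus $\rho$, and has a pbp optimal policy whose reduction is not pbp optimal. Its cost is quadratic, and it admits Witsenhausen's reduction with continuous densities that take values in $[2/3,4/3]$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) By \eqref{eq:static}, it suffices to show that $R^D(\gamma)=0$ implies $e(W_k)=0$ for all $k$. For $k=0$ this is \eqref{eq:base}. Suppose that $e(W_{k-1})=0$, and apply Proposition \ref{pr:key} with $W=W_{k-1}$ and $i\in W_k\setminus W_{k-1}$. Fix $M>\operatorname{diam}\U_i$. Divide \eqref{eq:key} by $t$, and let $t\downarrow0$ along a sequence on which $\rho(tM)/t\to0$. This gives $\Delta=0$. Lemma \ref{le:block} then gives $e(W_k)=0$.

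Part (ii) is proved in Appendix \ref{ap:lower}.
\end{proof}

Theorem \ref{th:threshold} classifies moduli. The next theorem classifies individual noise laws, within a class that contains every bounded unimodal density.

\begin{theorem}\label{th:additive}
Let $p$ be a probability density on $\mathbb R$ such that $\sqrt p$ has bounded variation. Consider all teams that satisfy Assumption \ref{as:main} and have finite-dimensional measurements
\begin{equation}\label{eq:additive}
\hat y_i=h_i(\omega_0)+B_iu_{\downarrow i}+v_i .
\end{equation}
Here $h_i$ is Borel, $B_i$ is a matrix, $\eta_i=h_i(\omega_0)+v_i$, and the coordinates of $v_1,\dots,v_N$ are i.i.d.\ with density $p$ and independent of $\omega_0$. The following are equivalent:
\begin{itemize}
\item[(a)] in every such team, every pbp optimal policy for $\PD$ has a pbp optimal reduction, and hence is globally optimal;
\item[(b)] $p(x-)=p(x+)$ for every $x\in\mathbb R$.
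\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{ap:additive}.
\end{proof}

\begin{remark}
Full support of the noise is neither necessary nor sufficient for (a). A triangular density has compact support and satisfies (b), whereas a strictly positive unimodal density with one small jump does not.
\end{remark}

\begin{remark}
Theorem \ref{th:threshold}(i) replaces Condition (C) of \cite{SBY}, which concerns the unknown policy, by a condition on the data of the problem. It does not contain \cite[Theorem 4.2]{SBY}, which assumes neither strong convexity, nor compact action sets, nor noise.
\end{remark}

\section{Approximately PBP Optimal Policies: Sharp Error Bounds}\label{sec:approx}

Let $1/2<\beta\le1$ and $0<\sigma\le1$. Put $\theta=2-1/\beta\in(0,1]$ and
\[
\mathcal B_d(\eps)=\min\bigl\{1,\ \sigma^{-2(1+\theta+\dots+\theta^{d-1})}\,\eps^{\theta^d}\bigr\},
\]
where the sum is empty if $d=0$.

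\begin{theorem}\label{th:main}
Let $\rho(s)=(s/\sigma)^{2\beta}$, with $\beta$ and $\sigma$ as above.
\begin{itemize}
\item[(i)] There is a constant $C=C(N,m,L,G,\beta)$ such that, in every team of depth $d$ that satisfies Assumption \ref{as:main} and has modulus $\rho$,
\[
R^S(\gamma)\le\gap(\gamma)\le C\,\mathcal B_d\bigl(R^D(\gamma)\bigr)\qquad\text{for all }\gamma\in\Gamma .
\]
\item[(ii)] For every $d\ge1$ there is a constant $\kappa=\kappa(d,\beta)>0$ with the following property. For every $\sigma\in(0,1]$, there is a chain of $d+1$ DMs that has modulus $\rho$ and satisfies Assumption \ref{as:main} with $m=L=2$ and $G=4\sqrt{d+1}$, such that for every $\eps>0$ some $\gamma\in\Gamma$ satisfies
\[
R^D(\gamma)\le\eps,\qquad \gap(\gamma)\ge R^S(\gamma)\ge\kappa\,\mathcal B_d(\eps).
\]
Every DM except the last plays an exact best response. If $\beta=1$, each nonconstant measurement can be taken to consist of exogenous side information and the output of a scalar additive Gaussian channel with noise variance $\sigma^2$.
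\end{itemize}
\end{theorem}
\begin{proof}
(i) The constants $C_1,C_2,C_3\ge1$ below depend only on $N,m,L,G,\beta$. Fix $\eps>R^D(\gamma)$, and put
\[
x_k=\eps+2e(W_k),\qquad \Phi(x)=\sigma^{-2}x^\theta,\qquad\bar\Phi(x)=\max\{x,\Phi(x)\}.
\]
Let $k\ge1$, $i\in W_k\setminus W_{k-1}$ and $x=x_{k-1}$. Apply Proposition \ref{pr:key} with $W=W_{k-1}$. Since $\beta\le1$, Jensen's inequality gives $E[\rho(t|\delta|)]\le(2t^2\Delta/(m\sigma^2))^\beta$. Hence
\[
t\Delta\le x+C_1(t^2\Delta/\sigma^2)^\beta+C_1t^2\Delta,\qquad 0\le t\le1 .
\]
Suppose that $\Delta>16C_1x$, and take $t=4x/\Delta<1/(4C_1)$. The left side is $4x$ and the last term is at most $x$. Therefore
\[
2x\le C_1\Bigl(\frac{16x^2}{\sigma^2\Delta}\Bigr)^{\beta},
\qquad\text{that is,}\qquad
\Delta\le16(C_1/2)^{1/\beta}\,\Phi(x).
\]
Whether or not $\Delta>16C_1x$, we conclude that $\Delta\le C_2\bar\Phi(x)$. Lemma \ref{le:block} and \eqref{eq:base} now give
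\[
x_0\le C_3\eps,\qquad x_k\le C_3\bar\Phi(x_{k-1})\quad(1\le k\le d).
\]
The map $\bar\Phi$ is increasing, and $\bar\Phi(ax)\le a\bar\Phi(x)$ for $a\ge1$. Thus $\gap(\gamma)\le C_3^{d+1}\bar\Phi^{\circ d}(\eps)$, where $\circ d$ denotes the $d$-fold iterate. Strong convexity and the gradient bound also give $\gap(\gamma)\le G^2/(2m)$.

Since $\sigma\le1$, the maps $\Phi$ and $\bar\Phi$ agree on $[0,1]$, and both send $[1,\infty)$ into itself. Hence
\[
\min\{1,\bar\Phi^{\circ d}(\eps)\}=\min\{1,\Phi^{\circ d}(\eps)\}=\mathcal B_d(\eps).
\]
Letting $\eps\downarrow R^D(\gamma)$ proves (i).

Part (ii) is proved in Appendix \ref{ap:lower}.
\end{proof}

\begin{remark}
Theorems \ref{th:threshold} and \ref{th:main} give three regimes for the moduli $(s/\sigma)^{2\beta}$.
\begin{itemize}
\item If $\beta=1$, the worst gap has order $\min\{1,\sigma^{-2d}\eps\}$. For Gaussian channels, each level multiplies the error by the Fisher information.
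\item If $1/2<\beta<1$, each level lowers the exponent. For example, $\beta=2/3$ and $\sigma=1$ give the order $\eps^{2^{-d}}$ for $\eps\le1$.
\item If $0<\beta\le1/2$, the gap can be positive at $\eps=0$.
\end{itemize}
The teams in the lower bounds have classical information and a cost that is a sum of one term per DM. In $\PS$, one best response by each DM solves them. The loss comes entirely from the way in which the same information is represented in $\PD$.
\end{remark}

\begin{corollary}\label{co:iteration}
Under the hypotheses of Theorem \ref{th:main}(i), let $d\ge1$. Let $\gamma^0\in\Gamma$ be arbitrary, and suppose that
\[
J(\gamma^{n+1})\le J(\gamma^n)-\tfrac12R^D(\gamma^n),\qquad n\ge0.
\]
For instance, at each step a DM with the largest regret may play a sufficiently accurate best response. If $\beta=1$, then
\[
\gap(\gamma^n)\le\exp\bigl(-n\sigma^{2d}/(2C)\bigr)\,\gap(\gamma^0).
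\]
If $\beta<1$, then $\gap(\gamma^n)=O\bigl(n^{-\theta^d/(1-\theta^d)}\bigr)$, with a constant independent of $\gamma^0$.
\end{corollary}
\begin{proof}
Write $\gap_n=\gap(\gamma^n)$ and $q=\theta^{-d}-1$. Theorem \ref{th:main}(i) gives $\gap_{n+1}\le\gap_n-a\gap_n^{1+q}$ for a constant $a>0$. If $\beta=1$, then $q=0$ and $a=\sigma^{2d}/(2C)$. If $q>0$, convexity of $x\mapsto x^{-q}$ gives $\gap_{n+1}^{-q}\ge\gap_n^{-q}+qa$ as long as $\gap_{n+1}>0$.
\end{proof}

We close the section with two examples that explain our restrictions. The first shows that the error bound fails for unbounded actions, even in an LQG team. It uses large penalties on rare events, as in \cite{Mirrlees}.

\begin{example}\label{ex:unbounded}
Let $\U_1=\U_2=\mathbb R$ and $c=(u_1-1)^2+u_2^2$. DM$^1$ observes nothing, and $\hat y_2=u_1+v$ with $v$ standard normal. Take $u_1=0$ and $u_2=a\mathbf 1\{\hat y_2>b\}$, where $a^2P(v>b)=\eps$. The gap is $1+\eps$, and DM$^2$ can gain only $\eps$. If DM$^1$ plays $\tau$, the cost is
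\[
(\tau-1)^2+\eps\,\frac{P(v>b-\tau)}{P(v>b)}.
\]
This is at least $1$ for $\tau\le0$ and for $0\le\tau\le\eps/2$. For large $b$, the second term alone exceeds $1$ for all $\tau\ge\eps/2$. The policy is then $\eps$-pbp optimal.
\end{example}

The second example shows that Theorem \ref{th:threshold}(i) does not extend to privately randomized policies, even for a smooth channel.

\begin{example}
Let $\psi$ be uniform on $\mathbb R/2\pi\mathbb Z$, and let $\omega_0\in\{-1,1\}$ satisfy $E[\omega_0\mid\psi]=\frac13\cos\psi$. DM$^1$ observes nothing, and $\hat y_2=\psi+\pi u_1$. Let $\U_1=\U_2=[-1,1]$ and
\[
c=ku_1^2+(u_2-\omega_0)^2,\qquad k=\pi\sqrt3/48.
\]
If $u_1=\pm2/3$ with equal probabilities, the best response of DM$^2$ is $u_2=-\frac16\cos\hat y_2$. Against this response, the cost of $u_1$ is $ku_1^2+\frac1{18}\cos\pi u_1$ plus a constant. Its derivative vanishes at $\pm2/3$. These points are its minimizers, because $\sin(\pi u)/u$ decreases on $(0,1]$. The randomized policy is therefore pbp optimal, and its gap is at least $4k/9$.
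\end{example}

\section{Conclusion}\label{sec:conc}

For partially nested teams that satisfy Assumption \ref{as:main}, the Hellinger regularity of the measurement kernels governs the worst-case effect of the Ho--Chu reduction on deterministic pbp optimal policies. Exact pbp optimality is guaranteed to survive precisely when $\liminf_{s\downarrow0}\rho(s)/s=0$. For power moduli above this threshold, approximate pbp optimality survives with the sharp exponent $(2-1/\beta)^d$. We have not determined the threshold for costs that are convex but not strongly convex, nor whether the iteration rates of Corollary \ref{co:iteration} are optimal.

\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{pr:key}}\label{ap:key}

Let $P^\gamma$ be the law of $z=(\omega_0,\hat y_1,\dots,\hat y_N)$ under $\gamma$.

\begin{lemma}\label{le:hellinger}
Suppose that the team has modulus $\rho$, and that $\gamma$ and $\gamma'$ differ only in component $i$. Then
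\[
H^2(P^\gamma,P^{\gamma'})\le N\,E\bigl[\rho\bigl(|\gamma_i(y_i^D)-\gamma_i'(y_i^D)|\bigr)\bigr].
\]
\end{lemma}
\begin{proof}
The law of $(\omega_0,\hat y_{1:i})$ is the same under both policies. Condition on this vector, which fixes $s=|\gamma_i(y_i^D)-\gamma_i'(y_i^D)|$. Along any given sequence of later measurements, the two policies prescribe the same actions except in component $i$. Thus, for each $j>i$, the two kernels for $\hat y_j$ have affinity $\int\sqrt{dT\,dT'}\ge(1-\rho(s)/2)_+$.

Take jointly measurable densities of these two kernels with respect to their average, and integrate out $\hat y_N,\dots,\hat y_{i+1}$ in that order. The conditional affinity of the two joint laws is then at least
\[
(1-\rho(s)/2)_+^{N}\ge1-N\rho(s)/2.
\]
Take expectations, and recall that the affinity equals $1-H^2/2$.
\end{proof}

The next lemma shows that a near-minimizer of a strongly convex problem stays a near-minimizer when the measure changes. The error is quadratic in the Hellinger distance.

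\begin{lemma}\label{le:stability}
Let $P,P'$ be probability measures on a space $Z$. Let $\mathcal C$ be a convex set of measurable maps from $Z$ into a compact convex set $V\subset\mathbb R^n$. Let $\ell,\ell':Z\times V\to\mathbb R$ be measurable, and $m$-strongly convex and $G$-Lipschitz in the second argument. Suppose that $(\ell'-\ell)(z,\cdot)$ is $\lambda(z)$-Lipschitz, with $\lambda$ measurable. Suppose also that
\[
F(a)=\int\ell(z,a(z))\,dP,\qquad F'(a)=\int\ell'(z,a(z))\,dP'
\]
are finite and attain their minima on $\mathcal C$. Then, for every $a\in\mathcal C$,
\[
F'(a)-\min F'\le3\bigl(F(a)-\min F\bigr)+\frac{16G^2}{m}H^2(P,P')+\frac8m\int\lambda^2\,dP .
\]
\end{lemma}
\begin{proof}
Subtracting constants, assume that both minima are zero. Let $b$ minimize $F'$, and put
\[
S=F'(a)+F(a)+F(b),\qquad M^2=\int|a-b|^2\,d(P+P').
\]
Strong convexity gives
\[
0\le F\Bigl(\frac{a+b}2\Bigr)+F'\Bigl(\frac{a+b}2\Bigr)\le\frac S2-\frac m8M^2,
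\]
so $M^2\le4S/m$.

Let $\varphi(z)=\ell(z,a(z))-\ell(z,b(z))$, and define $\varphi'$ from $\ell'$ in the same way. Then $|\varphi'|\le G|a-b|$ and $|\varphi'-\varphi|\le\lambda|a-b|$. Moreover,
\[
S-2F(a)=\int\varphi'\,dP'-\int\varphi\,dP=\int\varphi'\,d(P'-P)+\int(\varphi'-\varphi)\,dP .
\]
Write $dP'-dP=(\sqrt{dP'}-\sqrt{dP})(\sqrt{dP'}+\sqrt{dP})$, and apply the Cauchy--Schwarz inequality to both integrals on the right. With $K=\sqrt2\,G\,H(P,P')+\|\lambda\|_{L^2(P)}$, we obtain
\[
S-2F(a)\le KM\le2K\sqrt{S/m}\le\frac S2+\frac{2K^2}m .
\]
Hence $S\le4F(a)+4K^2/m$. Since $F(b)\ge0$, this gives $F'(a)\le3F(a)+4K^2/m$. Finally, $K^2\le4G^2H^2(P,P')+2\int\lambda^2\,dP$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:key}]
\emph{Step 1: a joint improvement.}
Let $u$ be the reduction of $\gamma$. Let $\bar u$ and $v$ attain the minima in $e(W)$ and $e(W\cup\{i\})$, and put $\delta=v_i-u_i$. Then $J(\bar u)-J(v)=\Delta$. The profile $v$ minimizes $J$ over a convex set that contains $\bar u$, so strong convexity gives $\frac m2E|\delta|^2\le\Delta$. Convexity also gives
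\begin{equation}\label{eq:joint}
J\bigl((1-t)\bar u+tv\bigr)\le J(\bar u)-t\Delta .
\end{equation}

\emph{Step 2: a unilateral deviation.}
By Lemma \ref{le:HC}, $v_i=\tilde\gamma_i(y_i^D)$ for some $\tilde\gamma_i\in\Gamma_i$. Let $\gamma^t$ be $\gamma$ with $\gamma_i$ replaced by $(1-t)\gamma_i+t\tilde\gamma_i$. Under $\gamma^t$, DM$^i$ plays $u_i+t\delta$. A DM $j\notin W\cup\{i\}$ is not a successor of $i$, so its action is still the random variable $u_j$.

\emph{Step 3: optimization under a frozen measure.}
Let $\mathcal C=\prod_{j\in W}\Gamma_j$, regarded as a convex set of functions of $z$. For $a\in\prod_{j\in W}\U_j$ and $b\in\mathcal C$, define
\[
\ell^t(z,a)=c\bigl(\omega_0,(\gamma_j^t(y_j^D))_{j\notin W},a\bigr),\qquad
F^t(b)=\int\ell^t(z,b(z))\,dP^{\gamma^t}.
\]
The measure does not depend on $b$. Thus $F^t(b)$ is in general not the cost of using $b$ in $\PD$. It is the value of $J$ at the profile whose components in $W$ are $b_j(y_j^D)$, with $y_j^D$ generated by $\gamma^t$, and whose other components are those of Step 2.

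By Lemma \ref{le:HC}, applied to $\gamma^t$, these components in $W$ range over all of $\prod_{j\in W}\A_j$. Hence $F^t$ attains its minimum, and by \eqref{eq:joint},
\begin{equation}\label{eq:frozen}
F^t(\gamma_W)=J(\gamma^t),\qquad\min F^0=J(\bar u),\qquad\min F^t\le J(\bar u)-t\Delta .
\end{equation}

\emph{Step 4: comparison.}
The function $(\ell^t-\ell^0)(z,\cdot)$ is Lipschitz with constant $Lt|\tilde\gamma_i(y_i^D)-\gamma_i(y_i^D)|$. Also $F^0(\gamma_W)-\min F^0=e(W)$. Apply Lemma \ref{le:stability} to $F^0$ and $F^t$ at the point $\gamma_W$. With Lemma \ref{le:hellinger} and \eqref{eq:frozen}, this gives
\[
J(\gamma^t)\le J(\bar u)-t\Delta+3e(W)+\frac{16NG^2}{m}E[\rho(t|\delta|)]+\frac{8L^2}{m}t^2E|\delta|^2 .
\]
On the other hand, $J(\gamma^t)\ge J(\gamma)-R^D(\gamma)=J(\bar u)+e(W)-R^D(\gamma)$. Combining these inequalities with $E|\delta|^2\le2\Delta/m$ proves \eqref{eq:key}.
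\end{proof}

\subsection{Proofs of Theorems \ref{th:threshold}(ii) and \ref{th:main}(ii)}\label{ap:lower}

We construct a family of teams for $1/2\le\beta\le1$, $\sigma>0$ and $d\ge1$, and then choose policies in it.

\medskip\noindent\emph{Step 1: a function with prescribed increments.}
Let $w(x)=\frac13\cos x$ if $\beta=1$. If $\beta<1$, let $w$ be the Weierstrass function
\[
w(x)=\alpha\sum_{n\ge0}3^{-n\beta}\cos(3^nx).
\]
Splitting the sum where $3^n|x-x'|$ passes $1$ shows that, for small enough $\alpha=\alpha(\beta)>0$,
\begin{equation}\label{eq:holder}
|w|\le\tfrac13,\qquad|w(x)-w(x')|\le|x-x'|^\beta .
\end{equation}
These bounds also hold for $\beta=1$.

Let $Q$ be the uniform distribution on $[0,1]\times\mathbb R/2\pi\mathbb Z$. For $u\in\mathbb R$, put $w_u(\xi,z)=w(z-\xi u/\sigma)$. Parseval's identity in $z$, followed by integration in $\xi$, gives
\[
\Lambda(s):=\int(w_{u+s}-w_u)^2\,dQ=\alpha^2\sum_{n\ge0}3^{-2n\beta}\bigl(1-\sinc(3^ns/\sigma)\bigr),
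\]
where $\sinc x=(\sin x)/x$. For $\beta=1$, only the term $n=0$ is present, with $\alpha=1/3$. The function $\Lambda$ is continuous, even, independent of $u$, and zero at $0$.

We have $1-\sinc x\ge\frac17\min\{1,x^2\}$. If $\beta<1$ and $s\ne0$, keep only the first term with $3^n|s|\ge\sigma$; for this term, $3^{-n}\ge\frac13\min\{1,|s|/\sigma\}$. In both cases we obtain a constant $\nu=\nu(\beta)\in(0,1]$ such that
\begin{equation}\label{eq:rough}
\Lambda(s)\ge\nu\min\{1,|s/\sigma|^{2\beta}\}\qquad(s\in\mathbb R).
\end{equation}

\medskip\noindent\emph{Step 2: the team.}
Label the DMs $0\prec1\prec\dots\prec d$, and let $\U_j=[-1,1]$. DM$^0$ observes nothing. For $1\le j\le d$, take independent pairs $(\eta_j,X_j)$ such that
\[
\eta_j=(\xi_j,\psi_j)\sim Q,\qquad X_j\in\{-1,1\},\qquad E[X_j\mid\eta_j]=w(\psi_j).
\]
Let $\omega_0=(X_1,\dots,X_d)$, and set
\[
\hat y_j=(\xi_j,\ \psi_j+\xi_ju_{j-1}/\sigma),\qquad
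c(\omega_0,u)=u_0^2+\sum_{j=1}^d(u_j-X_j)^2 .
\]
Assumption \ref{as:main} holds with $m=L=2$ and $G=4\sqrt{d+1}$.

Since $w$ has mean zero, the conditional $Q$-density of $\hat y_j$, given $\omega_0$ and the past, is $f_j=1+X_jw_{u_{j-1}}$. It is continuous and takes values in $[2/3,4/3]$. The square root is $1$-Lipschitz on this interval. By \eqref{eq:holder}, the team therefore has modulus $(s/\sigma)^{2\beta}$.

Under every policy, $\hat y_1,\dots,\hat y_d$ are i.i.d.\ with law $Q$. Indeed, $\eta_j$ is independent of $y_{j-1}^D$, and rotations preserve the uniform law on the circle. Moreover, $E[X_j\mid y_j^S]=w(\psi_j)=w_{u_{j-1}}(\hat y_j)$, so
\begin{equation}\label{eq:residual}
\gap(\gamma)=\sum_{j=0}^dE[r_j^2],\qquad r_0=u_0,\quad r_j=u_j-w_{u_{j-1}}(\hat y_j)\quad(j\ge1).
\end{equation}
In $\PS$, DM$^0$ can gain $u_0^2$ by playing $0$. Hence $R^S(\gamma)\ge u_0^2$.

\medskip\noindent\emph{Step 3: proof of Theorem \ref{th:threshold}(ii).}
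Since $\rho$ is nondecreasing and $\liminf_{s\downarrow0}\rho(s)/s>0$, there is $\sigma\ge2$ such that $\rho(s)\ge s/\sigma$ on $[0,2]$. Take this $\sigma$, with $\beta=1/2$ and $d=1$. The team has modulus $\rho$.

Let $u_0=a:=\nu/(2\sigma)$ and $\gamma_1=w_a$. Then $r_1=0$, so DM$^1$ plays a best response. If DM$^0$ plays $a+\tau$, then $|\tau|\le2$. By \eqref{eq:rough} and \eqref{eq:residual}, the cost changes by
\[
\tau^2+2a\tau+\Lambda(\tau)\ge\tau^2-2a|\tau|+\nu|\tau|/\sigma\ge0 .
\]
Thus $R^D(\gamma)=0$, whereas $R^S(\gamma)\ge a^2>0$.

\medskip\noindent\emph{Step 4: the policy for Theorem \ref{th:main}(ii).}
Now let $\beta>1/2$ and $\sigma\le1$. Each DM will act on a slightly wrong value of its predecessor's action. The error is chosen so that the predecessor has no reason to move.

Let $s(r)$ be the smallest minimizer of $\Lambda(s)+2rs$ over $s\in[-3,3]$. Adding the optimality inequalities for two values of $r$ shows that $s(\cdot)$ is nonincreasing, and hence Borel. Comparison with $s=0$ gives
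\[
\Lambda(s(r))\le2|r||s(r)|\le6|r|.
\]
Put $\kappa_0=(\nu/7)^2$, and suppose that $r^2\le\kappa_0$. Then \eqref{eq:rough} gives first $|s(r)|<\sigma$, and next $|s(r)/\sigma|^{2\beta-1}\le2\sigma|r|/\nu$. Since $1/\theta=\beta/(2\beta-1)$, it follows that
\begin{equation}\label{eq:offset}
|s(r)|<1,\qquad|s(r)/\sigma|^{2\beta}\le K\Psi(r^2)\qquad\text{whenever }r^2\le\kappa_0 .
\end{equation}
Here $K=(4/\nu^2)^{1/\theta}\ge1$, and $\Psi(x)=(\sigma^2x)^{1/\theta}$ is the inverse of $\Phi(x)=\sigma^{-2}x^\theta$.

Write $B=\mathcal B_d(\eps)$ and $\kappa=\kappa_0K^{-d}$. Define functions of the measurements recursively by
\[
u_0=\sqrt{\kappa B},\qquad s_j=s(r_j),\qquad u_{j+1}=w_{u_j-s_j}(\hat y_{j+1}),
\]
with $r_j$ as in \eqref{eq:residual}. Each $u_j$ is a Borel function of $\hat y_1,\dots,\hat y_j$ with values in $[-1,1]$. These functions form a policy $\gamma$, and $R^S(\gamma)\ge\kappa B$.

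We claim that, for all values of the measurements,
\begin{equation}\label{eq:decay}
r_j^2\le\kappa_0K^{j-d}\,\Psi^{\circ j}(B)\le\kappa_0,\qquad0\le j\le d .
\end{equation}
The second inequality holds because $\Psi$ maps $[0,1]$ into itself. The first holds for $j=0$ by definition. If it holds for $j<d$, then \eqref{eq:holder} and \eqref{eq:offset} give
\[
r_{j+1}^2=\bigl(w_{u_j-s_j}(\hat y_{j+1})-w_{u_j}(\hat y_{j+1})\bigr)^2\le|s_j/\sigma|^{2\beta}\le K\Psi(r_j^2).
\]
The map $\Psi$ is increasing, and $\Psi(ax)\le a\Psi(x)$ for $0\le a\le1$. This proves the claim for $j+1$.

\medskip\noindent\emph{Step 5: the regrets.}
Since $B\le\Phi^{\circ d}(\eps)$, inequality \eqref{eq:decay} gives $r_d^2\le\eps$. By \eqref{eq:residual}, DM$^d$ can gain at most $\eps$.

Let DM$^j$, with $j<d$, replace $u_j$ by $u_j+\tau$, where $\tau$ is a function of $y_j^D$. Then $|\tau|\le2$. The joint law of the measurements does not change. As functions of the measurements, the only residuals that change are $r_j$ and $r_{j+1}$. They become
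\[
r_j+\tau\qquad\text{and}\qquad w_{u_j-s_j}(\hat y_{j+1})-w_{u_j+\tau}(\hat y_{j+1}).
\]
The measurement $\hat y_{j+1}$ has law $Q$ and is independent of $y_j^D$. Hence the cost changes by
\[
E\bigl[\tau^2+2r_j\tau+\Lambda(s_j+\tau)-\Lambda(s_j)\bigr].
\]
This is nonnegative, because $|s_j+\tau|\le3$ and $s_j$ minimizes $\Lambda(s)+2r_js$ on $[-3,3]$. Thus DM$^j$ plays an exact best response, and $R^D(\gamma)\le\eps$.

\medskip\noindent\emph{Step 6: Gaussian channels.}
Let $\beta=1$. For $1\le j\le d$, take $(\xi_j,\phi_j)\sim Q$ and centered Gaussian variables $q_j,v_j$ of variance $\sigma^2$, all independent. Keep the cost of Step 2, but set
\[
\omega_0=(\xi_j,\phi_j,q_j)_{j\le d},\qquad
X_j=\tfrac13e^{\xi_j^2}\cos(\phi_j+2\xi_jq_j/\sigma)\in[-1,1].
\]
Let $\eta_j=(\xi_j,\phi_j,q_j+v_j)$ and $\hat y_j=(\xi_j,\phi_j,Y_j)$, where $Y_j=q_j+u_{j-1}+v_j$. The team has modulus $s^2/(4\sigma^2)$, and hence also modulus $(s/\sigma)^2$.

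Given $\eta_j$, the variable $q_j$ is Gaussian with mean $(q_j+v_j)/2$ and variance $\sigma^2/2$. Therefore
\[
E[X_j\mid\eta_j]=\tfrac13\cos\bigl(\phi_j+\xi_j(q_j+v_j)/\sigma\bigr)=w_{u_{j-1}}(\tilde y_j),\qquad
\tilde y_j:=(\xi_j,\ \phi_j+\xi_jY_j/\sigma).
\]
The variable $\tilde y_j$ is a fixed function of $\hat y_j$. Under every policy it has law $Q$ and is independent of $y_{j-1}^D$, because $\phi_j$ is uniform and independent of $(y_{j-1}^D,\xi_j,Y_j)$. Thus \eqref{eq:residual} and Steps 4 and 5 hold with $\tilde y_j$ in place of $\hat y_j$. In Step 5, $\tau$ may still be any function of the full observation $y_j^D$. This completes the proof of Theorem \ref{th:main}(ii).\qed

\subsection{Proof of Theorem \ref{th:additive}}\label{ap:additive}

\noindent(b)$\Rightarrow$(a).
After a change on a countable set, $q=\sqrt p$ is continuous. It has finite total variation $V$, and hence limits at $\pm\infty$, so it is uniformly continuous. Let $\varpi(s)=\sup_{|x-x'|\le s}|q(x)-q(x')|$. Then
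\[
\int\bigl(q(x+s)-q(x)\bigr)^2dx\le\varpi(|s|)\int|q(x+s)-q(x)|\,dx\le V|s|\,\varpi(|s|).
\]
Squared Hellinger distance is subadditive over independent coordinates. A team of the form \eqref{eq:additive} therefore has modulus $\rho(s)=Cs\,\varpi(Cs)$, for a constant $C$ that depends on the team. This is $o(s)$, so Theorem \ref{th:threshold}(i) applies.

\medskip\noindent(a)$\Rightarrow$(b).
Suppose that $p(x_0-)\ne p(x_0+)$. Since $p$ has only countably many discontinuities, there is $a$ such that $p$ is continuous and positive at $x_0-a$. Take two DMs with $1\prec2$ and $\U_1=\U_2=[-1,1]$. Let $\omega_0$ be uniform on $\{0,1\}$, and let
\[
\hat y_1=v_1,\qquad\hat y_2=a\omega_0+u_1+v_2 .
\]
The static measurement $\eta_2=a\omega_0+v_2$ has density $\bar p(y)=\frac12(p(y)+p(y-a))$. Moreover, $E[\omega_0\mid y_2^S]=\mu(\eta_2)$, where
\[
\mu(y)=\frac{p(y-a)}{p(y)+p(y-a)}\qquad(0/0:=0).
\]
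Near $x_0$, the density $\bar p$ is bounded away from zero, and the one-sided limits of $\mu$ at $x_0$ differ. The points $y$ for which $x_0$ lies strictly between $y$ and $y+s$ form an interval of length $|s|$. Integrating over this interval, we find $k,s_0>0$ such that
\[
\Lambda_p(s):=E\bigl[(\mu(\eta_2+s)-\mu(\eta_2))^2\bigr]\ge k|s|\qquad\text{for }|s|\le s_0 .
\]

Let $b=\frac12\min\{k,s_0,1\}$ and $c=(u_1-b)^2+(u_2-\omega_0)^2$. Assumption \ref{as:main} holds. Consider the policy $u_1=0$, $u_2=\mu(\hat y_2)$, in which DM$^2$ plays a best response. If DM$^1$ plays $\tau=\tau(v_1)$ instead, orthogonality of conditional expectation shows that the cost changes by
\[
E\bigl[\tau^2-2b\tau+\Lambda_p(\tau)\bigr].
\]
The integrand is nonnegative: $\Lambda_p(\tau)\ge2b|\tau|$ if $|\tau|\le s_0$, and $\tau^2\ge2b|\tau|$ otherwise. So the policy is pbp optimal for $\PD$. In $\PS$, however, DM$^1$ gains $b^2$ by playing $b$. Hence (a) fails.\qed

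\end{document}
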